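# Rank Deficiency, Curvature, and Sharp Sample Complexity of the Matrix Sensing Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Gaussian measurements are needed for matrix sensing to inherit the curvature of low-rank matrix factorization. The factorization objective has negative curvature at nearly rank-deficient points, and is strongly convex modulo rotations in a spectral norm ball around its minima. Li et al. (2016) transferred both properties to the sensing of an $n\times n$ matrix of rank $r$ with order $nr^2$ measurements, and asked whether the excess over $nr$ is a real tradeoff. We prove that it is. For every target and $Cnr\le d\le cnr^2$ measurements, some nearly rank-deficient point has a *positive definite* Hessian. When $n\ge r^2$, we find the weakest negative curvature at rank-deficient points up to absolute constants, for every spectrum and every $d\ge Cnr$. For well-conditioned targets it grows as $(d/nr^3)^{1/4}$ until $d=nr^{5/3}$, and then as $d/nr^2$. For targets of condition number $\kappa$ it can stall at $r^{-1/3}$, and $\kappa^2nr^2$ measurements can be necessary. We also count the directions of convexity lost near the minima. For well-conditioned targets below the threshold, their maximal number has order $nr^3/d$.

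## 1 Introduction

We study the recovery of a positive semidefinite matrix $M^*=UU^\top$, where $U\in\mathbb R^{n\times r}$ has rank $r$, by solving

$$\min_{X\in\mathbb R^{n\times r}}F(X),\quad\text{where }F(X)=\frac1{4d}\sum_{i=1}^d\langle A_i,XX^\top-M^*\rangle^2. \tag{1}$$

The matrices $A_i$ have i.i.d. $N(0,1)$ entries. By scaling, we take $\sigma_r(U)=1$ throughout.

The expectation of $F$ is the factorization objective $\frac14\|XX^\top-M^*\|_F^2$. Li et al. (2016) describe its curvature on two explicit regions,

$$\mathcal R_1=\{X:\sigma_r(X)\le\tfrac12,\ \|XX^\top\|_F\le4\|M^*\|_F\},\qquad \mathcal R_2(\rho)=\{X:\min_{\Psi\in\mathcal O_r}\|X-U\Psi\|_2\le\rho\},$$

with $\rho=1/(8\sigma_1(U))$. Their Theorem 5 states that order $nr^2$ measurements, with a constant depending on the spectrum, give $F$ the following properties.

**(NC)** *Negative curvature.* Every $X\in\mathcal R_1$ has $\lambda_{\min}(\nabla^2F(X))\le-1/8$.

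**(SC)** *Strong convexity modulo rotations.* For every $X\in\mathcal R_2(\rho)$, at most $r(r-1)/2$ eigenvalues of $\nabla^2F(X)$ are below $1/10$.

We have put (SC) in a form that allows any choice of exceptional subspace. With order $nr$ measurements, Li et al. obtain only a weaker description. In their Section 5.1 they suspect a tradeoff between sample size and geometry, while allowing that it may come from the proof. This leaves two questions. (I) Are the additional measurements necessary? (II) If so, how much of the geometry survives at each smaller sample size?

Existing results are mostly sufficient conditions. Order $nr$ measurements exclude spurious local minima (Bhojanapalli et al., 2016; Ge et al., 2017), and McRae (2026) studies such guarantees beyond restricted isometry. Zhu et al. (2017) obtain explicit regions for rectangular matrices, again with order $nr^2$ measurements. Luo and García Trillos (2022) recast the local property as geodesic convexity. For phase retrieval, Liu et al. (2023) use data-dependent points to show that local convexity fails with $o(n\log n)$ samples. That obstruction comes from heavy tails and does not involve the rank.

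The closest work is Stöger and Zhu (2024). They prove that gradient descent from a spectral initialization needs a sample size only linear in $r$. They also show that uniform spectral norm concentration of the sensing operator over rank-$r$ matrices requires order $nr^2$ measurements. We borrow their idea of aligning a low-rank matrix with the noise seen by one test direction. Failure of concentration does not by itself decide (NC). To defeat (NC), one must remove *all* substantial negative curvature at once, using a residual of the special form $XX^\top-M^*$. The perturbation that removes one negative direction creates many others, and balancing these effects produces the exponents found here.

We answer (I) affirmatively. Let $\lambda_1\ge\dots\ge\lambda_r=1$ be the nonzero eigenvalues of $M^*$, and put

$$B=\|M^*\|_F\ge\sqrt r,\qquad q=\sum_{j=1}^r\lambda_j^{-1}\in[1,r].$$

When $n\ge r^2$ and $q$ exceeds an absolute constant, the threshold for (NC) has order $nqB^2$. The argument of Li et al. asks for order $nrB^2$, which is therefore optimal in the worst case, including the condition number. Within the range $d\ge Cnr$, the threshold for (SC) has order $n\rho^2\|U\|_*^2$. We answer (II) by matching upper and lower bounds below both thresholds.

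Section 2 gives two tools for the sensing operator. Sections 3 and 4 treat (NC) and (SC), and Section 5 discusses the scope of the results. The appendices contain the proofs.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The space of symmetric matrices is $\mathbb S^n$ and the orthogonal group is $\mathcal O_r$. We take $U=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_r}u_r]$ with orthonormal $u_j$. The projector onto their span is $P$, and $P^\perp=I-P$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ is equality up to such constants. "With high probability" means with probability at least $1-Ce^{-cn}$. We always assume

$$r\ge2,\qquad n\ge C_0r,\qquad d\ge C_0nr, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant. We set $\varepsilon=\sqrt{n/d}$ and $\delta=\varepsilon\sqrt r\le C_0^{-1/2}$.

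## 2 Generic Properties of the Sensing Operator

The matrices $G_i=(A_i+A_i^\top)/2$ are independent standard Gaussian vectors of $\mathbb S^n$ under the Frobenius inner product. Define

$$\mathcal HM=\frac1d\sum_{i=1}^d\langle G_i,M\rangle G_i,\qquad \mathcal EM=\mathcal HM-M.$$

With $\Delta=XX^\top-M^*$, the Hessian of (1) is

$$\nabla^2F(X)[Z,Z]=\langle\mathcal H\Delta,ZZ^\top\rangle+\tfrac12\big\langle\mathcal H(XZ^\top+ZX^\top),\,XZ^\top+ZX^\top\big\rangle. \tag{3}$$

Our first lemma limits what any choice of $X$ can do. It is proved in Appendix A.1.

**Lemma 1.** With high probability, the following hold for all $M,N\in\mathbb S^n$.

(a) If $M$ and $N$ have rank at most $k\le4r$, then $|\langle\mathcal EM,N\rangle|\le C\varepsilon\sqrt k\,\|M\|_F\|N\|_F$. Consequently $\sigma_k(\mathcal EM)\le C\varepsilon\|M\|_F$.

(b) If $M$ and $N$ have rank at most $2r$, then
$$|\langle\mathcal EM,N\rangle|\le C\varepsilon\big(\|M\|_*\|N\|_F+\|M\|_F\|N\|_*\big).$$

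(c) If $M$ has rank at most $2r$, then $\lambda_{\min}(\mathcal HM)\le-c\varepsilon\|M\|_F$.

(d) If $n\ge r^2$ and $M=PMP$, then $\|\mathcal EM\|_2\le C\varepsilon\|M\|_F$.

By (a), the second term of (3) is within a factor $1\pm C\delta$ of $\frac12\|XZ^\top+ZX^\top\|_F^2$. The first term is far less stable. The next lemma, proved in Appendix A.2, shows that tilting the columns of a factor can insert a prescribed matrix $N$ into it.

**Lemma 2.** Fix $N\in\mathbb S^n$ with $\|N\|_F=1$, and let $u_1,\dots,u_p\in\ker N$, where $p\le r$. Fix a subspace $\mathcal L\subseteq\ker N$ of dimension at least $n/2$ that is orthogonal to $u_1,\dots,u_p$. Fix a sign $\zeta\in\{\pm1\}$ and real numbers $\alpha_j,\beta_j,\gamma_j$ with $\beta_j\ge0$. With high probability, there are orthonormal $v_1,\dots,v_p\in\mathcal L$ such that

$$D=\sum_{j=1}^p\big[\alpha_ju_ju_j^\top+\beta_j(u_jv_j^\top+v_ju_j^\top)+\gamma_jv_jv_j^\top\big]$$

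satisfies

$$\mathcal HD=D+\zeta\omega N+R,\qquad \omega\ge c\varepsilon\sum_j\beta_j,\qquad\|R\|_2\le C\varepsilon\|D\|_F.$$

The inserted term grows with the $\ell_1$ norm of the tilts, whereas the remainder grows with their $\ell_2$ norm.

## 3 Curvature near Rank-Deficient Matrices

### 3.1 Warm-up: Equal Eigenvalues

We first explain the exponents informally when all $\lambda_j=1$. At the saddle point $[u_1,\dots,u_{r-1},0]$ of the factorization objective, the residual is $-u_ru_r^\top$. To hide this negative eigenvalue, we stretch and tilt the other columns. Suppose each contributes eigenvalues $h$ and $-t$ to $\Delta$. Its tilt is then of order $\sqrt{th}$.

For the Hessian to be bounded below by order $-t$, three conditions arise:

- The term inserted by Lemma 2 must cancel $-u_ru_r^\top$, so $\varepsilon r\sqrt{th}\gtrsim1$.
- The negative eigenvalues forced by Lemma 1(c) must be small, so $\varepsilon\sqrt r\,h\lesssim t$.
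- The point must stay in $\mathcal R_1$, so $h\lesssim1$.

The least feasible $t$ has order $\max\{(d/nr^3)^{1/4},\,d/nr^2\}$. We show that no other point does better.

### 3.2 General Spectra

Define $\theta=\min\{1,\theta_1,\theta_2\}$, where

$$\theta_1=\max\Big\{\Big(\frac d{nr^3}\Big)^{1/4},\ \frac d{nr^{3/2}B}\Big\},\qquad\theta_2=\max\Big\{q^{-1/3},\ \frac d{nqB^2}\Big\}. \tag{4}$$

The quantity $\theta_1$ corresponds to stretching all columns equally, and $\theta_2$ to stretching mainly the weak ones. Our main result is proved in Appendix B.

**Theorem 1.** Under (2), the following properties hold.

(p1) Fix $\mu\in[0,1/4]$. With high probability, some $X\in\mathcal R_1$ has $\sigma_r^2(X)=\mu$ and
$$\lambda_{\min}(\nabla^2F(X))\ge\tfrac12\sigma_r^2(X)-C\theta.$$

(p2) If $n\ge r^2$, then with high probability every $X\in\mathcal R_1$ satisfies
$$\lambda_{\min}(\nabla^2F(X))\le3\sigma_r^2(X)-c\theta.$$

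(p3) If $n\ge r^2$ and $d\ge CnqB^2$, then (NC) holds with high probability.

For $n\ge r^2$, taking $\mu=0$ shows that with high probability

$$\max_{X\in\mathcal R_1,\ \operatorname{rank}X<r}\lambda_{\min}(\nabla^2F(X))\asymp-\theta.$$

If also $\theta\le c$, taking $\mu$ to be a large multiple of $\theta$ gives

$$\min\{\sigma_r(X):X\in\mathcal R_1,\ \nabla^2F(X)\succeq0\}\asymp\sqrt\theta.$$

At $d\asymp nr$ we have $\theta\asymp r^{-1/2}$ for every spectrum. Thus approximate rank deficiency forces negative curvature only when $\sigma_r(X)\lesssim r^{-1/4}$, and the curvature that it guarantees has order $r^{-1/2}$.

Taking $\mu=1/4$ in (p1) gives the lower bound on the sample size.

**Corollary 1.** Assume (2) and one of the following conditions:

(i) $d\le cn\min\{r^3,r^{3/2}B\}$, which holds for every spectrum when $d\le cnr^2$;

(ii) $q\ge C$ and $d\le cnqB^2$.

Then with high probability some $X\in\mathcal R_1$ has $\nabla^2F(X)\succeq I/16$. In particular, (NC) fails, and it still fails if $1/8$ is replaced by any nonnegative number.

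**Example 1** (Two groups of eigenvalues). Let half of the $\lambda_j$ equal $\kappa\ge1$ and the rest equal $1$. Then $q\asymp r$ and $B\asymp\kappa\sqrt r$, and (4) gives the following.

| Sample size | Order of $\theta$ |
|---|---|
| $nr\lesssim d\le nr^{5/3}$ | $(d/nr^3)^{1/4}$ |
| $nr^{5/3}\le d\le\kappa^2nr^{5/3}$ | $r^{-1/3}$ |
| $\kappa^2nr^{5/3}\le d\le\kappa^2nr^2$ | $d/(\kappa^2nr^2)$ |
| $d\ge\kappa^2nr^2$ | $1$ |

Across the second range, the sample size grows by a factor $\kappa^2$ while the worst curvature changes only by a constant factor. Every spectrum with $\lambda_1\le\kappa$ has $qB^2\le\kappa^2r^2$. Hence, for large $r$ and $n\ge r^2$, the worst-case threshold for (NC) has order $\kappa^2nr^2$.

**Example 2** (One weak eigenvalue). Let $\lambda_1=\dots=\lambda_{r-1}=\kappa\le cr$. Then $q\asymp r/\kappa$, and the threshold has order $\kappa nr^2$. This is smaller than $nrB^2$ by a factor $\kappa$.

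## 4 Convexity near the Global Minima

Let $\iota(X)$ be the number of eigenvalues of $\nabla^2F(X)$ below $1/10$, minus $r(r-1)/2$. It counts the directions of poor curvature that rotational symmetry does not explain. Property (SC) says that $\iota\le0$ on $\mathcal R_2(\rho)$. Define

$$L=\frac{n\rho^2\|U\|_*^2}{d},\qquad\Phi(x)=\max_{1\le j\le r}\ j\Big\lfloor\frac{x}{\lambda_{r+1-j}^2}\Big\rfloor.$$

The following theorem is proved in Appendix C.

**Theorem 2.** Assume (2) and fix $0<\rho\le1/(8\sigma_1(U))$. With high probability, the following properties hold.

(p1) Some $X\in\mathcal R_2(\rho)$ has $\iota(X)\ge\Phi(cL)$. At this point, $\nabla^2F(X)[Z,Z]\le-\|Z\|_F^2$ on a subspace of dimension $\Phi(cL)$ that is orthogonal to the rotation orbit of $X$.

(p2) Every $X\in\mathcal R_2(\rho)$ has $\iota(X)\le\Phi(CL)$.

We have $\Phi(x)=0$ exactly when $x<1$. Under (2), therefore, (SC) holds when $d\ge Cn\rho^2\|U\|_*^2$ and fails when $d\le cn\rho^2\|U\|_*^2$. At the radius used by Li et al., the threshold has order $n\|U\|_*^2/\|U\|_2^2$. This never exceeds $nr^2$, and it has that order for well-conditioned targets.

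**Example 3** (Equal eigenvalues). Here $\Phi(x)=r\lfloor x\rfloor$. For $\rho=1/8$ and $C_0nr\le d\le cnr^2$, the tradeoff is

$$d\cdot\max_{X\in\mathcal R_2(\rho)}\iota(X)\asymp nr^3.$$

At $d\asymp nr$, the largest radius for which (SC) holds has order $r^{-1/2}$. This is the radius of the spectral ball inscribed in a Frobenius ball of constant radius.

## 5 Discussion

**Uniform and pointwise statements.** Properties (NC) and (SC) concern all points of a region simultaneously, and our points depend on the measurements. This dependence is essential. For a fixed $X$, Bernstein's inequality gives $\|\mathcal E\Delta\|_2\le C\varepsilon\|\Delta\|_F$. For a well-conditioned target, order $nr$ measurements then give the expected curvature at that point. The additional factor $r$ is the cost of uniformity.

**Algorithms.** Negative curvature at rank-deficient points underlies the optimality certificates of Burer and Monteiro (2005) and Journée et al. (2010). Those results, like the theorems excluding spurious local minima, also use stationarity. The points of Corollary 1 are not stationary: at a stationary point of rank $r\ge2$, rotational symmetry makes the Hessian singular. Our bounds limit descriptions of curvature based on the position of $X$ alone. They do not imply that an algorithm fails.

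**Assumptions.** The counterexamples need only (2). Since they hold for Gaussian measurements, they constrain every theorem covering sub-Gaussian designs. The condition $n\ge r^2$ in Theorem 1(p2) and (p3) enters only through Lemma 1(d), and we have not determined the worst curvature for smaller $n$. When $q$ is bounded, Theorem 1 still gives the order of that curvature, but it does not locate the threshold for the particular constant $1/8$.

## References

BHOJANAPALLI, S., NEYSHABUR, B. and SREBRO, N. (2016). Global optimality of local search for low rank matrix recovery. *arXiv:1605.07221*.

BURER, S. and MONTEIRO, R. D. C. (2005). Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, **103** 427–444.

CANDÈS, E. J. and PLAN, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, **57** 2342–2359.

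GE, R., JIN, C. and ZHENG, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *arXiv:1704.00708*.

JOURNÉE, M., BACH, F., ABSIL, P.-A. and SEPULCHRE, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, **20** 2327–2351.

LI, X., LU, J., ARORA, R., HAUPT, J., LIU, H., WANG, Z. and ZHAO, T. (2016). Symmetry, saddle points, and global optimization landscape of nonconvex matrix factorization. *arXiv:1612.09296*.

LIU, K., WANG, Z. and WU, L. (2023). The local landscape of phase retrieval under limited samples. *arXiv:2311.15221*.

LUO, Y. and GARCÍA TRILLOS, N. (2022). Nonconvex matrix factorization is geodesically convex: Global landscape analysis for fixed-rank matrix optimization from a Riemannian perspective. *arXiv:2209.15130*.

MCRAE, A. D. (2026). Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. *arXiv:2609.06146*.

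RECHT, B., FAZEL, M. and PARRILO, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, **52** 471–501.

STÖGER, D. and ZHU, Y. (2024). Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. *arXiv:2408.13276*.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

ZHU, Z., LI, Q., TANG, G. and WAKIN, M. B. (2017). The global optimization geometry of low-rank matrix optimization. *arXiv:1703.01256*.

# A Proofs of Results in Section 2

We use Bernstein's inequality, Gaussian concentration, and the standard bounds on extreme singular values of Gaussian matrices (Vershynin, 2018).

## A.1 Proof of Lemma 1

**Part (a).** We use the Gaussian restricted isometry bound of Candès and Plan (2011), in the form given in Section 2.1 of Stöger and Zhu (2024). If $\eta\le1$ and $d\ge C\eta^{-2}(kn+\log(2/p))$, then with probability at least $1-p$,
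$$|\langle\mathcal EM,M\rangle|\le\eta\|M\|_F^2\quad\text{for all }M\in\mathbb S^n\text{ of rank at most }k.$$
Apply this with rank $2k$ and $p=e^{-kn}$, sum over $k\le4r$, and polarize. This gives the first claim.

For the second claim, let $N$ be the best rank-$k$ approximation of $\mathcal EM$. Then $\langle\mathcal EM,N\rangle=\|N\|_F^2$ and $\|N\|_F\ge\sqrt k\,\sigma_k(\mathcal EM)$.

**Part (b).** Normalize $\|M\|_F=\|N\|_F=1$, and let $k=\lceil\max\{\|M\|_*^2,\|N\|_*^2\}\rceil\le2r$. As in Recht et al. (2010), split $M=\sum_aM_a$ into spectral blocks of rank at most $k$, in decreasing order of absolute eigenvalue. Then $\|M_{a+1}\|_F\le\|M_a\|_*/\sqrt k$, so $\sum_a\|M_a\|_F\le2$. Split $N$ in the same way and apply (a) to each pair of blocks. The total is at most $C\varepsilon\sqrt k\le C\varepsilon(\|M\|_*+\|N\|_*)$.

**Part (c).** Fix $M_0$ of rank at most $2r$ with $\|M_0\|_F=1$. Let $J$ have $m=n-2r$ orthonormal columns in $\ker M_0$. The variables $g_i=\langle G_i,M_0\rangle$ are independent of the matrices $J^\top G_iJ$. Therefore
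$$J^\top(\mathcal HM_0)J=\frac{\|g\|_2}{d}\,G,$$
where $G$ is standard Gaussian in $\mathbb S^m$.

Let $\tau_1\le\dots\le\tau_m$ be the eigenvalues of $G$. Put $\ell=\lfloor m/10\rfloor$ and $f=\ell^{-1}\sum_{j=\ell+1}^{2\ell}\tau_j$. By Wigner's semicircle law, the median of $f$ is at most $-c\sqrt m$ once $m$ exceeds an absolute constant. By the Hoffman–Wielandt inequality, $f$ is $\ell^{-1/2}$-Lipschitz in $G$. Gaussian concentration gives $\tau_\ell\le f\le-c\sqrt n$, except with probability $e^{-cn^2}$. Also $\|g\|_2\ge\sqrt d/2$, except with probability $e^{-cd}$. Outside these events,
$$x^\top(\mathcal HM_0)x\le-c_1\varepsilon\|x\|_2^2\quad\text{on a subspace of dimension }\ell. \tag{5}$$

The unit-norm symmetric matrices of rank at most $2r$ have an $\eta$-net of size $(C/\eta)^{Cnr}$ (Candès and Plan, 2011, Lemma 3.1). For a constant $\eta$ and large $C_0$, (5) holds at every point of the net with high probability.

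Now let $M$ have unit norm and rank at most $2r$. Write $M=M_0+D$, with $M_0$ in the net and $\|D\|_F\le\eta$. The matrix $D$ has rank at most $4r$, and (a) gives $\sigma_{4r}(\mathcal ED)\le C\varepsilon\eta$. Thus $x^\top(\mathcal HD)x\le C\varepsilon\eta\|x\|_2^2$ on a subspace of codimension at most $8r<\ell$. This subspace meets the one in (5) nontrivially. Choosing $\eta=c_1/(2C)$ proves (c).

**Part (d).** Fix $M$ with $\|M\|_F=1$ and a unit vector $x$. Then $x^\top(\mathcal EM)x$ is an average of $d$ independent centered variables of bounded sub-exponential norm. For $K\varepsilon\le1$, its absolute value exceeds $K\varepsilon$ with probability at most $2e^{-cK^2n}$. Take $1/4$-nets of the unit spheres of $\mathbb R^n$ and of $\{M\in\mathbb S^n:M=PMP\}$. There are at most $9^{n+r^2}\le81^n$ pairs. A union bound with a large constant $K$ proves (d). ∎

## A.2 Proof of Lemma 2

Let $g_i=\langle G_i,N\rangle$. Conditionally on $g$, apply to the list $(G_1,\dots,G_d)$ an orthogonal $d\times d$ matrix with first row $g^\top/\|g\|_2$. This leaves $\mathcal H$ unchanged. The new list is
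$$\|g\|_2N+\Gamma_1,\ \Gamma_2,\ \dots,\ \Gamma_d,$$
where the $\Gamma_i$ are independent standard Gaussian vectors of $N^\perp\subset\mathbb S^n$, independent of $g$. With high probability, $\|g\|_2\asymp\sqrt d$ and $\|\Gamma_1\|_2\le C\sqrt n$.

Every admissible $D$ is orthogonal to $N$, and $\|D\|_F$ does not depend on the choice of the $v_j$. We have

$$\mathcal HD=\frac{\|g\|_2}{d}\langle\Gamma_1,D\rangle N+\frac1d\langle\Gamma_1,D\rangle\Gamma_1+\frac1d\sum_{i\ge2}\langle\Gamma_i,D\rangle\Gamma_i. \tag{6}$$

Let the columns of $J$ be an orthonormal basis of $\mathcal L$. The matrix $Y=J^\top\Gamma_1[u_1,\dots,u_p]$ has i.i.d. $N(0,1/2)$ entries, so $\sigma_p(Y)\ge c\sqrt n$ with high probability. Choose
$$[v_1,\dots,v_p]=\zeta JY(Y^\top Y)^{-1/2}.$$
Then $\zeta v_j^\top\Gamma_1u_j$ is a diagonal entry of $(Y^\top Y)^{1/2}$, and is at least $c\sqrt n$. Hence
$$\omega:=\frac{2\|g\|_2}{d}\sum_j\beta_j\,\zeta v_j^\top\Gamma_1u_j\ge c\varepsilon\sum_j\beta_j.$$

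The first term of (6) equals $\zeta\omega N+d^{-1}\|g\|_2\,\xi N$, where
$$\xi=\sum_j\big(\alpha_ju_j^\top\Gamma_1u_j+\gamma_jv_j^\top\Gamma_1v_j\big).$$
The entries $u_j^\top\Gamma_1u_j$ and the block $J^\top\Gamma_1J$ are independent of $Y$. Given $Y$, the variable $\xi$ is therefore centered Gaussian with variance at most $\|D\|_F^2$. With high probability $|\xi|\le\sqrt n\|D\|_F$, so it contributes at most $C\varepsilon\|D\|_F$ in spectral norm.

The second term of (6) has spectral norm at most
$$d^{-1}\|\Gamma_1\|_2^2\|D\|_*\le C\varepsilon^2\sqrt r\|D\|_F\le C\varepsilon\|D\|_F.$$

Finally, $D$ is independent of $\Gamma_2,\dots,\Gamma_d$. Given $\Gamma_1$, the third term has mean $(1-1/d)D$. Bernstein's inequality and a $1/4$-net of the unit sphere bound its deviation in spectral norm by $C\varepsilon\|D\|_F$ with high probability. Adding the three terms proves the lemma. ∎

# B Proof of Theorem 1

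We work on the event of Lemma 1. Appendix B.1 gives the construction, and Appendices B.2 and B.3 show that it is optimal.

## B.1 Proof of (p1)

Let $t=K\theta$, where $K\ge1$ is an absolute constant chosen below. Put $N=u_ru_r^\top$. Lemma 1(a) gives $\|\mathcal EN\|_2\le C\varepsilon$. Also $\theta\ge r^{-1/2}\ge\varepsilon$ by (2) and (4).

If $t>1/2$, obtain $X$ from $U$ by replacing the last column with $\sqrt\mu\,u_r$. Then $\|\mathcal H\Delta\|_2\le2$, and (3) gives $\lambda_{\min}(\nabla^2F(X))\ge-2\ge\mu/2-5t$. We may therefore assume $t\le1/2$, so that $\theta=\min\{\theta_1,\theta_2\}$.

**Part 1: the point.** Set $S=\min\{t/\varepsilon,B\}$. For $j<r$, define positive numbers by

$$h_j=S\Big(\frac1{\sqrt r}+\frac1{\sqrt{q\lambda_j}}\Big),\qquad a_j^2=(\lambda_j+h_j)\Big(1-\frac t{\lambda_j}\Big),\qquad b_j^2=\frac{th_j}{\lambda_j}.$$

Note that $\|h\|_2\le2S$. Let $v_1,\dots,v_{r-1}$ be orthonormal vectors in the range of $P^\perp$, to be chosen, and put $y_j=a_ju_j+b_jv_j$. On the plane spanned by $u_j$ and $v_j$, the matrix $y_jy_j^\top-\lambda_ju_ju_j^\top$ has trace $h_j-t$ and determinant $-th_j$. Its eigenvalues there are $h_j$ and $-t$.

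Let $X$ have columns
$$x_j=\big(1+\mu/\|y_j\|_2^2\big)^{1/2}y_j\quad(j<r),\qquad x_r=\sqrt\mu\,u_r.$$
They are orthogonal, and $\sigma_r^2(X)=\mu$. Let $Q'$ project onto the span of the $y_j$, and set
$$D=\sum_{j<r}(x_jx_j^\top-\lambda_ju_ju_j^\top)=\mu Q'+\sum_{j<r}(y_jy_j^\top-\lambda_ju_ju_j^\top).$$
Then
$$\Delta=D-(1-\mu)N,\qquad D\succeq\mu Q'-tI,\qquad\|D\|_F\le2S+(t+\mu)\sqrt r. \tag{7}$$
In particular $\|XX^\top\|_F\le B+\|D\|_F\le4B$, so $X\in\mathcal R_1$.

**Part 2: cancelling the missing eigenvalue.** The matrix $D$ has the form in Lemma 2, with deterministic coefficients and $\beta_j\ge a_jb_j$. Since $a_j^2b_j^2\ge\frac t2(h_j+h_j^2/\lambda_j)$,
$$\sum_{j<r}\beta_j\ge\sqrt{t/2}\,\max\Big\{(r-1)r^{-1/4}\sqrt S,\ \frac{q-1}{\sqrt q}S\Big\}.$$

If $\theta=\theta_1$, we use the first entry and
$$\varepsilon r^{3/4}\sqrt{tS}=\min\big\{t(\varepsilon^2r^3)^{1/4},\ (t\varepsilon^2r^{3/2}B)^{1/2}\big\}\ge\sqrt K.$$
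If $\theta=\theta_2$, then $q\ge8$. We use the second entry and
$$\varepsilon S\sqrt{tq}=\min\big\{(t^3q)^{1/2},\ (t\varepsilon^2qB^2)^{1/2}\big\}\ge\sqrt K.$$
In both cases, Lemma 2 with $\zeta=1$ supplies vectors $v_j$ for which $\omega\ge c\sqrt K$. Fix $K$ so that $\omega\ge1$.

**Part 3: the Hessian.** Put $Q=Q'+N$. By (7), $\varepsilon\|D\|_F\le3t+\delta\mu$. Therefore
$$\mathcal H\Delta=D+(\omega-1+\mu)N+R-(1-\mu)\mathcal EN\succeq\mu Q-C(t+\delta\mu)I.$$
Since $QX=X$, the two off-diagonal blocks of $XZ^\top+ZX^\top$ relative to $Q$ give
$$\tfrac12\|XZ^\top+ZX^\top\|_F^2\ge\|Q^\perp ZX^\top\|_F^2\ge\mu\|Q^\perp Z\|_F^2.$$
Substituting in (3), we obtain
$$\nabla^2F(X)[Z,Z]\ge\mu\|QZ\|_F^2+(1-C\delta)\mu\|Q^\perp Z\|_F^2-C(t+\delta\mu)\|Z\|_F^2.$$
For large $C_0$, this is at least $(\mu/2-Ct)\|Z\|_F^2$. ∎

## B.2 Two Intermediate Results

Write $\Delta=\Delta_+-\Delta_-$ for the decomposition into positive and negative parts. Since $\Delta\succeq-M^*$, the matrix $\Delta_-$ has rank at most $r$. Let $\nu_1\ge\dots\ge\nu_r\ge0$ be its leading eigenvalues, with orthonormal eigenvectors $w_j$. The first lemma is deterministic. It shows that tilting a factor away from $U$ must create negative eigenvalues in $\Delta$.

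**Lemma 3.** Every $X\in\mathbb R^{n\times r}$ satisfies
$$\|P^\perp\Delta\|_*\le\|\Delta\|_F\Big(\sum_j\frac{\nu_j}{\lambda_{r+1-j}}\Big)^{1/2}+2\Big(\|\Delta\|_*\sum_j\nu_j\Big)^{1/2}.$$

*Proof.* Let $Q$ be a rank-$r$ orthogonal projector with $QX=X$. From $XX^\top=M^*+\Delta_+-\Delta_-$ we get
$$Q^\perp(M^*+\Delta_+)Q^\perp=Q^\perp\Delta_-Q^\perp.$$
Hence $\sigma_j^2(Q^\perp U)\le\nu_j$ and $\|Q^\perp\Delta_+^{1/2}\|_F^2\le\sum_j\nu_j$. Since $P$ and $Q$ have equal rank, von Neumann's trace inequality yields
$$\|P^\perp Q\|_F^2=\operatorname{Tr}(Q^\perp P)=\operatorname{Tr}\big(U^\top Q^\perp U\,(U^\top U)^{-1}\big)\le\sum_j\frac{\nu_j}{\lambda_{r+1-j}}.$$
Now use
$$\|P^\perp\Delta\|_*\le\|P^\perp Q\|_F\|\Delta\|_F+\|Q^\perp\Delta_+^{1/2}\|_F\|\Delta_+^{1/2}\|_F+\|\Delta_-\|_*.$$
Each of the last two terms is at most $(\|\Delta\|_*\sum_j\nu_j)^{1/2}$. ∎

The second lemma gives the cost of hiding a missing eigenvalue.

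**Lemma 4.** Suppose $n\ge r^2$. There is an absolute constant $C_1\ge1$ for which the following holds on the event of Lemma 1. Let $\sigma_r(X)\le1/2$, and put
$$s=\|\Delta\|_F,\qquad t=-\lambda_{\min}(\mathcal H\Delta),\qquad T=t+C_1\varepsilon s.$$
If $T\le0.7$, then
$$\varepsilon^2Tr^{3/2}s\ge c\qquad\text{or}\qquad\varepsilon^2Tqs^2\ge c. \tag{8}$$

*Proof.* Lemma 1(c) gives $t\ge0$, so $T\ge\varepsilon s$. Weyl's inequality gives $\nu_1\ge1-\sigma_r^2(X)\ge3/4$. Define
$$N=\sum_j(\nu_j-T)_+\,w_jw_j^\top,\qquad m=\|N\|_F\ge1/20.$$
We have $\langle\mathcal H\Delta,N\rangle\ge-t\|N\|_*$ and $\langle\Delta,N\rangle=-m^2-T\|N\|_*$. Subtracting,
$$\langle\mathcal E\Delta,N\rangle\ge m^2+C_1\varepsilon s\|N\|_*. \tag{9}$$

Split $\Delta=P\Delta P+\Delta'$. Both summands have Frobenius norm at most $s$. The range of $\Delta'$ lies in the sum of the column spaces of $U$ and $X$, so its rank is at most $2r$. Also $\Delta'=P^\perp\Delta+P\Delta P^\perp$, so $\|\Delta'\|_*\le2\|P^\perp\Delta\|_*$. Applying Lemma 1(d) to $P\Delta P$ and Lemma 1(b) to $\Delta'$ gives
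$$\langle\mathcal E\Delta,N\rangle\le C\varepsilon s\|N\|_*+C\varepsilon m\|P^\perp\Delta\|_*.$$
Take $C_1$ at least as large as this $C$. Comparison with (9) gives $m\le C\varepsilon\|P^\perp\Delta\|_*$.

Next, $\nu_j\le T+(\nu_j-T)_+$ and $\sum_j\lambda_j^{-2}\le q$. By Cauchy–Schwarz,
$$\sum_j\frac{\nu_j}{\lambda_{r+1-j}}\le Tq+m\sqrt q,\qquad\sum_j\nu_j\le Tr+m\sqrt r,\qquad\|\Delta\|_*\le\sqrt{2r}\,s.$$
Lemma 3 therefore yields
$$m^2\le C\varepsilon^2\big[s(Tr^{3/2}+mr)+s^2(Tq+m\sqrt q)\big].$$
Since $m\ge1/20$, one of
$$\varepsilon^2Tr^{3/2}s,\qquad\varepsilon^2Tqs^2,\qquad\varepsilon^2rs,\qquad\varepsilon^2\sqrt q\,s^2$$
is at least $c$. The first two cases are (8).

In the third case, $T\ge\varepsilon s\ge c/(\varepsilon r)\ge cr^{-1/2}$, which gives the first inequality of (8). In the fourth case, $T\ge\varepsilon s\ge cq^{-1/4}\ge cq^{-1/2}$, which gives the second. ∎

## B.3 Proof of (p2) and (p3)

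Let $X\in\mathcal R_1$, and use the notation of Lemma 4. Then $s\le\min\{5B,T/\varepsilon\}$, and Lemma 1(c) gives $T\le Ct$.

Let $v$ be a unit eigenvector for $\lambda_{\min}(\mathcal H\Delta)$, and let $w$ be a unit vector with $\|Xw\|_2=\sigma_r(X)$. For $Z=vw^\top$ we have $\|XZ^\top+ZX^\top\|_F\le2\sigma_r(X)$. Thus (3) and Lemma 1(a) give
$$\lambda_{\min}(\nabla^2F(X))\le-t+2.1\,\sigma_r^2(X). \tag{10}$$

For (p2), it remains to show that $T\ge c\theta$. This is clear if $T>0.7$. Otherwise we insert the two bounds on $s$ into (8).

- The first alternative gives $\varepsilon r^{3/2}T^2\ge c$ and $\varepsilon^2r^{3/2}BT\ge c$. Hence $T\ge c\theta_1$.
- The second gives $qT^3\ge c$ and $\varepsilon^2qB^2T\ge c$. Hence $T\ge c\theta_2$.

For (p3), Hölder's inequality gives
$$r=\sum_j\lambda_j^{2/3}\lambda_j^{-2/3}\le(Bq)^{2/3},$$
so $r^{3/2}B\le qB^2$. If $T\le0.7$, both quantities in (8) are at most $25\varepsilon^2qB^2$. This contradicts Lemma 4 when $d\ge CnqB^2$ with $C$ large. Hence $T>0.7$. The same condition on $d$ gives $C_1\varepsilon s\le0.05$, so $t\ge0.65$. By (10),
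$$\lambda_{\min}(\nabla^2F(X))\le-0.65+2.1/4=-1/8.\qquad∎$$

# C Proof of Theorem 2

We again work on the event of Lemma 1. Let $X=U\Psi+E$ with $\Psi\in\mathcal O_r$ and $\|E\|_2\le\rho$. Expanding $\Delta=U\Psi E^\top+E\Psi^\top U^\top+EE^\top$ gives
$$\Delta\succeq-\tfrac14I,\qquad\|\Delta\|_F\le\sqrt r,\qquad\|\Delta\|_*\le3\rho\|U\|_*. \tag{11}$$
Note also that $L\le\varepsilon^2r^2/64\le r$.

## C.1 Proof of (p1)

Let $c_2\le1$ be a small absolute constant. If $\Phi(c_2L)=0$, take $X=U$. The Hessian vanishes on $\{U\Omega:\Omega^\top=-\Omega\}$, so $\iota(U)\ge0$.

Otherwise let $j$ attain the maximum defining $\Phi(c_2L)$. Put $\lambda=\lambda_{r+1-j}$ and $k=\lfloor c_2L/\lambda^2\rfloor$, so that $1\le k\le r$. Fix a rank-$k$ orthogonal projector $\Pi$ with $\Pi U=0$. Apply Lemma 2 with $p=r$ and
$$N=\Pi/\sqrt k,\qquad\mathcal L=\ker(P+\Pi),\qquad\zeta=-1,\qquad(\alpha_i,\beta_i,\gamma_i)=(0,\rho\sqrt{\lambda_i},\rho^2).$$
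Set $X=U+\rho[v_1,\dots,v_r]\in\mathcal R_2(\rho)$. Then $\Delta=D$ and $\omega\ge c\sqrt L$. For small $c_2$, we obtain
$$\mathcal H\Delta\preceq\Delta-4\lambda\Pi+\tfrac1{20}I,$$
where we used $\|R\|_2\le C\delta\le1/20$.

Consider $Z=X\Omega+Y$, where $\Omega$ is skew-symmetric, $Y=\Pi Y$, and only the last $j$ columns of $Y$ may be nonzero. The two summands are orthogonal. These matrices form a space of dimension $r(r-1)/2+jk$.

We have $\Delta\Pi=0$ and $\Pi X=0$. With $\Lambda=U^\top U$,
$$X^\top\Delta X=(\Lambda+\rho^2I)^2-\Lambda^2\preceq2\rho^2X^\top X\preceq\tfrac1{32}X^\top X.$$
Moreover, $XZ^\top+ZX^\top=XY^\top+YX^\top$. The second term of (3) is thus at most $(1+C\delta)(\lambda+\rho^2)\|Y\|_F^2\le2\lambda\|Y\|_F^2$. Altogether,
$$\nabla^2F(X)[Z,Z]\le\big(\tfrac1{32}+\tfrac1{20}\big)\|X\Omega\|_F^2-\big(2\lambda-\tfrac1{20}\big)\|Y\|_F^2.$$
Since $\frac1{32}+\frac1{20}<\frac1{10}$, the Courant–Fischer theorem gives $\iota(X)\ge jk=\Phi(c_2L)$. Setting $\Omega=0$ gives the subspace of negative curvature. ∎

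## C.2 Proof of (p2)

Let $X\in\mathcal R_2(\rho)$. Right multiplication by an orthogonal matrix preserves $\Delta$ and the spectrum of the Hessian. We may therefore assume that the columns of $X$ are orthogonal, with norms $\sigma_i(X)\ge\frac78\sqrt{\lambda_i}$.

**Part 1: the outlying eigenvalues.** Let $N=\sum_l\tau_l\psi_l\psi_l^\top$ be the positive part of $-\mathcal E\Delta-I/8$, with $\tau_l>0$ and orthonormal $\psi_l$. By Lemma 1(a) and (11), $\sigma_{2r}(\mathcal E\Delta)\le C\delta<1/8$. Thus $N$ has rank at most $2r$. Lemma 1(b) and (11) give
$$\|N\|_F^2+\tfrac18\|N\|_*=-\langle\mathcal E\Delta,N\rangle\le C\sqrt L\,\|N\|_F+C\delta\|N\|_*.$$
Hence $\|N\|_F^2\le CL$. By the definition of $N$ and (11), we also have $\mathcal H\Delta\succeq-\frac38I-N$.

**Part 2: a subspace of strong convexity.** Impose two sets of linear constraints on $Z=[z_1,\dots,z_r]$:

- $X^\top Z$ is symmetric, which is $r(r-1)/2$ constraints;
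- $\psi_l^\top z_i=0$ for each pair $(l,i)$ with $\lambda_i<4\tau_l$.

The first set gives
$$\tfrac12\|XZ^\top+ZX^\top\|_F^2=\|ZX^\top\|_F^2+\|X^\top Z\|_F^2\ge\tfrac{49}{64}\sum_i\lambda_i\|z_i\|_2^2.$$
The second gives $z_i^\top Nz_i\le\frac14\lambda_i\|z_i\|_2^2$. For small $\delta$, (3) yields
$$\nabla^2F(X)[Z,Z]\ge\sum_i\big(\tfrac34\lambda_i-\tfrac14\lambda_i-\tfrac38\big)\|z_i\|_2^2\ge\tfrac18\|Z\|_F^2.$$
Therefore $\iota(X)\le\sum_lj_l$, where $j_l=\#\{i:\lambda_i<4\tau_l\}$.

**Part 3: counting constraints.** We may assume $N\ne0$. Put $L'=16\sum_l\tau_l^2\le CL$. If $j_l\ge1$, then $\lambda_{r+1-j_l}^2<16\tau_l^2\le L'$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$\Phi(L')\ge\frac{j_lL'}{2\lambda_{r+1-j_l}^2}\ge\frac{j_lL'}{32\tau_l^2}.$$
Solving for $j_l$ and summing over $l$ gives
$$\iota(X)\le\sum_lj_l\le2\Phi(L')\le\Phi(2L')\le\Phi(CL).\qquad∎$$
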